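\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Qq}{\mathbb Q}
\newcommand{\Ee}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\nR}{\widetilde R}
\newcommand{\nJ}{\widetilde J}

\title{Horizon-Free Trajectory Complexity of Joint Chance-Constrained Control for Incrementally Stabilizable Plants With Finitely Many Disturbance Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

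\begin{document}
\maketitle

\begin{abstract}
Trajectory-level calibration certifies the joint safety of a fixed feedback design from a number of disturbance trajectories that does not depend on the horizon. This paper shows that a horizon-independent number also suffices to \emph{learn} a controller that is nearly optimal among all causal controllers that know the disturbance law. The plant is known, nonlinear, and incrementally stabilizable, with $n$ states and $m$ inputs. The constraints are arbitrary bounded sets, and the stage cost is bounded and Lipschitz. Each disturbance is observed after it acts, and its conditional law is one of $k$ arbitrary unknown laws, selected by an observed exogenous regime; $k=1$ is the i.i.d.\ case. For joint risk $\eps$, accuracy $\gamma$, and constraint margin $\delta$, order $k(n+m)\log(\Gamma/\delta)/(\eps\gamma^2)$ full-horizon trajectories suffice, where $\Gamma$ is a tracking gain, up to logarithms of $k$, $\gamma$, and the confidence parameter. A lower bound matches this count up to those logarithms. The safety certificate remains valid under any dependence within a trajectory. In contrast, dynamic programming with an empirical disturbance law can need a number of trajectories proportional to the horizon, even on finite models with i.i.d.\ disturbances. The result concerns data, not computation: the controller is randomized, uses its disturbance history, and is obtained from finite but very large linear programs.
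\end{abstract}

\begin{IEEEkeywords}
Joint chance constraints, stochastic optimal control, tube-based control, sample complexity, exchangeability, distribution-free control.
\end{IEEEkeywords}

\section{Introduction}

Tube-based model predictive control (MPC) keeps a disturbed plant close to a nominal trajectory and tightens the constraints by the size of the deviation \cite{Mayne2005}. When the disturbance law is unknown, the tightening can be calibrated from data. Conformal stochastic MPC \cite{Vogel2025} and Calafiore's collective tube MPC \cite{Calafiore2026} do this with whole trajectories. Their statistical cost is counted in trajectories, and for a scalar score it depends neither on the horizon nor on the number of constraints.

This economy is obtained by fixing the feedback gain and the tube family before calibration. The certificate then shows that the design is safe, but not that it is close to the best safe design. With a known law, the best design under a joint chance constraint is found by dynamic programming \cite{Ono2015}. It consists of nonlinear feedback maps, one for each stage, so its description grows with the horizon and is in general exponential in the state dimension. It is natural to ask whether the horizon-independent count survives when this entire object must be learned.

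We show that it does, for known incrementally stabilizable plants whose observed disturbances have finitely many regimes. The relevant complexity is the information needed to specify \emph{one} state-input pair to the accuracy $\delta$ of the constraint margin:
\begin{equation}
  s:=(n+m)\ln(6\Gamma/\delta).
  \label{eq:s}
\end{equation}
Here $\Gamma$ is the gain of an ancillary tracking law. The simplest form of the result concerns i.i.d.\ disturbances. For any $\gamma>0$, $N$ trajectories yield a controller whose probability $R$ of violating any constraint during the horizon satisfies
\begin{equation}
  \Ee R\le(1+\gamma)R^\delta_\star+\Big(1+\frac1\gamma\Big)\frac sN .
  \label{eq:intro}
\end{equation}
The benchmark $R^\delta_\star$ is the least risk attainable, with knowledge of the law, for the constraints tightened by $\delta$. The horizon does not appear in the additive term, even through a logarithm.

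Several lines of work are close. The scenario approach optimizes and certifies a finitely parameterized design, with a sample size that grows with the number of parameters \cite{CalafioreCampi2006,CampiGaratti2011,Vayanos2012}. Conditional scenario trees allow general feedback, but the classical bounds on their size are exponential in the number of stages \cite{Shapiro2006}. Learning and validation for chance-constrained Markov decision processes (MDPs) are studied in \cite{LuYi2026}.

In reinforcement learning, a question of Jiang and Agarwal \cite{JiangAgarwal2018} led to episode counts that are independent of the horizon \cite{LiWangYang2021,ZhangJiDu2022}. Those results also handle exploration, which we do not need, but they are polynomial in the number of state-input pairs. Here that number is about $e^s$. Bounds for MDPs with exogenous inputs can avoid this dependence, but grow polynomially with the horizon \cite{Sinclair2023,Wan2024}. Nearly horizon-free bounds for linear mixture MDPs \cite{ZhouGu2022} apply with a dimension equal to the number of disturbance values. Horizon-free bounds are also known for particular classes of inventory policies \cite{XieMaXin2024}. To our knowledge, no earlier bound for general feedback is at once independent of the horizon, logarithmic in the number of state-input pairs, and valid for every i.i.d.\ disturbance law.

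The scope is as follows. A trajectory has the length of the control horizon, so the number of individual disturbances used is linear in the horizon. Our lower bound shows that this is unavoidable. The construction is finite, but it is not an efficient algorithm or a convex receding-horizon law. It therefore addresses the statistical side of the nonlinear extension left open in \cite{Calafiore2026}, and not the computational side.

\vspace{.1cm}
\noindent
The contributions are the following.
\begin{enumerate}
\item For finite models with observed exogenous disturbances, we prove an oracle inequality against all causal controllers. Its complexity term is the logarithm of the number of state-input pairs (Theorem~\ref{thm:oracle}).
\item For incrementally stabilizable plants with bounded constraints and $k$ disturbance regimes, we obtain a certified, nearly optimal controller from order $ks/(\eps\gamma^2)$ trajectories, up to logarithms that do not involve the horizon (Theorem~\ref{thm:main}).
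\item For small $\eps$ and $\gamma$, we show that order $ks/(\eps\gamma^2)$ is necessary, already for some linear plants (Theorem~\ref{thm:lower}).
\item We give finite models on which two standard forms of empirical dynamic programming need a number of trajectories proportional to the horizon (Proposition~\ref{prop:plugin}).
\end{enumerate}

\vspace{.1cm}
The oracle inequality draws on four known ideas. Minimax duality reduces a worst-case learning problem to a Bayesian one, as in \cite{Abernethy2009}. A controller is imitated through the conditional law of its input given the state, as in \cite{DermanStrauch1966}. Conditioning on a random number of samples removes correlations, as in the pinning arguments of \cite{Montanari2008,RaghavendraTan2012}. Relative entropy is accumulated along a process with a small state, as in the streaming bounds of \cite{JaegerTessaro2019}. What is new is their combination, which lets one disturbance record serve every stage.

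Section~\ref{sec:problem} states the problem and reduces it to a finite model. Section~\ref{sec:learning} proves the oracle inequality, and Section~\ref{sec:design} builds the certified controller. Section~\ref{sec:lower} contains the lower bounds. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss limitations and conclude.

\section{Problem Setup}\label{sec:problem}

\subsection{Plant, constraints, and ancillary feedback}
Consider the known plant
\begin{equation}
  x_{t+1}=f(x_t,u_t,w_t),\qquad t=0,\ldots,T-1,
  \label{eq:plant}
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$, and $w_t$ in a standard Borel space $\cW$. All sets and maps are Borel, and $|\cdot|$ is the maximum norm. The initial state $x_0=\bar x\in[-1,1]^n$ is given. The disturbance $w_t$ is observed at time $t+1$, which is automatic if it is additive and the state is measured. A \emph{causal controller} $\pi$ chooses $u_t$ from $w_0,\ldots,w_{t-1}$ and a private random seed.

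The constraints are
\begin{equation}
  (x_t,u_t)\in\cC_t\subseteq[-1,1]^{n+m},\qquad t=0,\ldots,T.
\end{equation}
Any uniformly bounded constraints take this form after scaling, and convexity is not required. The last input $u_T$ only keeps the notation uniform. For $\delta\in[0,1]$, let $\cC_t^\delta$ be the set of points whose closed $\delta$-ball lies in $\cC_t$. The joint risk with margin $\delta$ is
\begin{equation}
  R^\delta(\pi):=\Pp\{(x_t,u_t)\notin\cC^\delta_t\text{ for some }t\le T\}.
\end{equation}

Let $\ell:[-1,1]^{n+m}\to[0,1]$ be a stage cost with Lipschitz constant $L_\ell$. The cost $J^\delta(\pi)$ is the expected average of the charges at stages $0,\ldots,T-1$. Stage $t$ is charged $\ell(x_t,u_t)$ if the constraints $\cC_i^\delta$, $i\le t$, have all held, and is charged $1$ otherwise. We write $R=R^0$, $J=J^0$, and $R^\delta_\star=\inf_\pi R^\delta(\pi)$. The design goal is to minimize $J(\pi)$ subject to $R(\pi)\le\eps$.

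Call $(x_t,u_t)_{t\le j}$ an \emph{$\eta$-trajectory} for a disturbance sequence if $|x_0-\bar x|\le\eta$ and $|x_{t+1}-f(x_t,u_t,w_t)|\le\eta$ for $t<j$.

\begin{assumption}[Incremental stabilizability]\label{ass:track}
There are a known map $\kappa$ and a constant $\Gamma\ge1$ with the following property for all $j$ and all $\eta\le1/\Gamma$. Let $(z_t,v_t)_{t\le j}$ and $(x_t,u_t)_{t\le j}$ be $\eta$-trajectories for the same disturbances. If the first stays in $[-1,1]^{n+m}$ and $|u_t-\kappa(x_t,z_t,v_t)|\le\eta$ for $t\le j$, then
\[
  |(x_t,u_t)-(z_t,v_t)|\le\Gamma\eta,\qquad t\le j .
\]
\end{assumption}

Every stabilizable linear plant with additive disturbances satisfies this assumption, with $\kappa(x,z,v)=v+K(x-z)$ and any stabilizing gain $K$. Indeed, the disturbances cancel in $x_t-z_t$, which is the state of a stable system driven by errors of order $\eta$. Conditions of this kind are standard in nonlinear tube MPC \cite{Kohler2021}.

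\subsection{Trajectory samples and regime model}
The data are $N$ independent copies of $\mathbf w=(w_0,\ldots,w_{T-1})$, independent of the copy met in operation. The risk and cost of a learned controller are evaluated conditionally on the data. Certification needs nothing more. Near-optimality uses the following structure.

\begin{assumption}[Observed regimes]\label{ass:regime}
A regime $q_t\in\{1,\ldots,k\}$ evolves by a known recursion $q_{t+1}=\chi_t(q_t,w_t)$ from a known $q_0$. Given $w_0,\ldots,w_{t-1}$, the disturbance $w_t$ has law $P_{q_t}$. The laws $P_1,\ldots,P_k$ are unknown and arbitrary.
\end{assumption}

This covers i.i.d.\ disturbances ($k=1$), independent disturbances with a periodic law, and Markov switching with an observed mode and unknown transition probabilities. In the last case the next mode is a component of $w_t$. No density, moment, or mixing condition is imposed, and some regimes may be rare.

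\subsection{A finite nominal model}\label{sec:nominal}
We use a nominal model that receives the actual disturbance, so the ancillary law has to absorb only rounding errors. This is the approximate-simulation construction of symbolic control \cite{Tabuada2008}.

Fix $\delta\in(0,1]$ and put $\eta=\delta/(2\Gamma)$. Let $[\cdot]$ round each coordinate toward zero to a multiple of $\eta$. Define
\[
  \cZ=(\eta\mathbb Z^n\cap[-1,1]^n)\cup\{\dagger\},\qquad
  \cV=\eta\mathbb Z^m\cap[-1,1]^m .
\]
The number of pairs in $\cZ\times\cV$ is at most $(2/\eta+2)^{n+m}\le e^s$, with $s$ as in \eqref{eq:s}.

A pair $(z,v)$ is \emph{admissible} at time $t$ if $z\ne\dagger$ and $(z,v)\in\cC_t^{\delta/2}$. The model starts at $z_0=[\bar x]$. It moves to $z_{t+1}=[f(z_t,v_t,w_t)]$ if $(z_t,v_t)$ is admissible and this point belongs to $\cZ$. Otherwise it moves to $\dagger$. Its risk $\nR$ is the probability that $(z_T,v_T)$ is not admissible. Its cost $\nJ$ is the expected average, over $t<T$, of $\ell(z_t,v_t)$ at admissible pairs and $1$ at other pairs.

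\begin{proposition}[Transfer between plant and model]\label{prop:transfer}
Under Assumption~\ref{ass:track}, the following hold for every law of $\mathbf w$.
\begin{enumerate}
\item[(i)] A causal controller of the model, applied to the plant through $u_t=\kappa(x_t,z_t,v_t)$ while $z_t\ne\dagger$, gives $R\le\nR$ and $J\le\nJ+L_\ell\delta/2$.
\item[(ii)] For each causal controller $\pi$ of the plant, some causal controller of the model has $\nR\le R^\delta(\pi)$ and $\nJ\le J^\delta(\pi)+L_\ell\delta/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) If $(z_j,v_j)$ is admissible, so are all earlier pairs, and they form an $\eta$-trajectory in the unit cube. The plant is then within $\Gamma\eta=\delta/2$ of them up to time $j$. Hence it has satisfied its constraints so far, and its stage cost exceeds the nominal one by at most $L_\ell\delta/2$. At all other times the model is charged the maximal cost.

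(ii) Compute the trajectory $(x_t,u_t)$ of $\pi$ from the observed disturbances. Track it on the unbounded grid by $v_t=[\kappa(z_t,x_t,u_t)]$ and $z_{t+1}=[f(z_t,v_t,w_t)]$. Suppose that $(x_t,u_t)\in\cC_t^\delta$ for $t\le j$. Assumption~\ref{ass:track}, with the two roles exchanged, puts $(z_t,v_t)$ within $\delta/2$ of $(x_t,u_t)$, and thus in $\cC_t^{\delta/2}$, for $t\le j$. These pairs therefore form an admissible trajectory of the model. Once $\pi$ has violated a tightened constraint it is charged the maximal cost, and the model may use any input.
\end{proof}

\section{Learning Feedback From Disturbance Records}\label{sec:learning}

\subsection{Finite models and records}
In this section a \emph{finite model} is any known system $z_{t+1}=F_t(z_t,v_t,w_t)$ with a given initial state and at most $e^s$ pairs $y=(z,v)$. The disturbances satisfy Assumption~\ref{ass:regime}. The loss of a controller is
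\begin{equation}
  L(\pi)=\Ee\sum_{t=0}^Tg_t(y_t),\quad
  0\le g_t\le\bar g_t,\quad \sum_{t=0}^T\bar g_t\le1,
  \label{eq:loss}
\end{equation}
where the $\bar g_t$ are constants. Let $L^\star$ be its minimum over causal controllers. Both $\nR$ and $\nJ$ have the form \eqref{eq:loss}.

Suppose first that for each regime $q$ we hold a \emph{record} $\xi^q_1,\ldots,\xi^q_{M_q}$ of draws from $P_q$. The lengths $M_q\ge0$ are fixed, and all draws are independent of each other and of $\mathbf w$. Define the random variable
\begin{equation}
  A:=\sum_{t=0}^{T-1}\frac{s}{M_{q_t}+1}.
  \label{eq:A}
\end{equation}

\subsection{An oracle inequality against all causal controllers}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Fix a finite model, a loss \eqref{eq:loss}, a regime recursion, the lengths $M_q$, and $\gamma>0$. There is a rule that maps the records to a causal controller $\hat\pi$ such that, for all $P_1,\ldots,P_k$,
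\begin{multline}
  \Ee L(\hat\pi)\le(1+\gamma)\big(L^\star+\Pp\{A>1\}\big)\\
  +(1+1/\gamma)\,\Ee\min\{A,1\}.
  \label{eq:oracle}
\end{multline}
The rule is an optimal mixed strategy of a finite matrix game that does not depend on these laws.
\end{theorem}

\begin{proof}
\emph{Step 1: a finite game.}
A disturbance $w$ acts only through the finite table of values $F_t(z,v,w)$ and $\chi_t(q,w)$. By dynamic programming, $L^\star$ is attained by a function of $(t,z_t,q_t)$. We may therefore replace each disturbance by its table and assume that $\cW$ is finite.

A \emph{configuration} $\Theta$ consists of $k$ urns, where urn $q$ is a multiset of $M_q+T$ elements of $\cW$. Given $\Theta$, order the urns independently and uniformly at random. The first $M_q$ entries of urn $q$ form record $q$. The disturbance $w_t$ is the first unused entry of urn $q_t$ after its record.

Let $\pi_\Theta$ minimize the expected loss in this experiment among deterministic causal controllers that do not see the records, and let $L^\star_\Theta$ be its loss. Let $b(\Theta)$ be the right side of \eqref{eq:oracle}, with $L^\star_\Theta$ in place of $L^\star$ and with the law of $A$ taken given $\Theta$.

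If each urn $q$ is filled with independent draws from $P_q$, the records and $\mathbf w$ have their prescribed joint law. Moreover $\Ee L^\star_\Theta\le L^\star$, since the optimal controller for $P_1,\ldots,P_k$ is a candidate for every $\Theta$. It thus suffices to find a randomized rule whose expected loss is at most $b(\Theta)$ for every $\Theta$.

There are finitely many configurations and finitely many deterministic rules. Consider the matrix game whose payoff is the expected loss minus $b(\Theta)$. By the minimax theorem, it is enough to fix an arbitrary prior law of $\Theta$ and construct a randomized rule, which may depend on the prior, with expected loss at most $\Ee b(\Theta)$.

\emph{Step 2: the imitating rule.}
Draw $j_q$ uniformly from $\{0,\ldots,M_q\}$, independently for each $q$ and of everything else. Set
\[
  D_q=(j_q,\xi^q_1,\ldots,\xi^q_{j_q}),\quad
  O_t=(D_1,\ldots,D_k,w_0,\ldots,w_{t-1}).
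\]
Let $\Pp^\star$ be the joint law of all variables when $\Theta$ is drawn from the prior and the model is driven by $\pi_\Theta$. Our rule draws its input, with fresh randomness, according to
\begin{equation}
  v_t\sim\Pp^\star(v_t\in\cdot\mid O_t,z_t),
  \label{eq:imitate}
\end{equation}
evaluated at its own current state. If the conditioning value has $\Pp^\star$-probability zero, it uses any input. Let $\Qq$ be the joint law when the model is driven by this rule. The variables $O_t$ have the same law under $\Pp^\star$ and $\Qq$.

Let $\tau$ be the first $t<T$ at which $\sum_{i\le t}s/(M_{q_i}+1)>1$, with $\tau=\infty$ if there is none. The event $\{\tau\le t\}$ is determined by $w_0,\ldots,w_{t-1}$. Put $\bar z_t=z_t$ and $\bar y_t=y_t$ for $t<\tau$. For $t\ge\tau$, set both equal to a fixed symbol $\ast$.

\emph{Step 3: growth of relative entropy.}
Let $\Delta_t$ be the relative entropy of the $\Pp^\star$-law of $(O_t,\bar z_t)$ with respect to its $\Qq$-law. Then $\Delta_0=0$. By \eqref{eq:imitate}, the relative entropy for $(O_t,\bar y_t)$ is also $\Delta_t$.

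Under $\Qq$, the pair $\bar y_t$ is generated from $O_t$ and independent randomness. Hence
\[
  \Qq(w_t\in\cdot\mid O_t,\bar y_t)=\Pp^\star(w_t\in\cdot\mid O_t).
\]
By the chain rule, the relative entropy for $(O_t,\bar y_t,w_t)$ equals $\Delta_t+I(w_t;\bar y_t\mid O_t)$. Here and below, $I$ is mutual information under $\Pp^\star$. The pair $(O_{t+1},\bar z_{t+1})$ is the same function of this triple under both laws. Data processing gives
\begin{equation}
  \Delta_{t+1}\le\Delta_t+I(w_t;\bar y_t\mid O_t).
  \label{eq:recursion}
\end{equation}

\emph{Step 4: the information in one pair.}
Fix a value $h$ of $(w_0,\ldots,w_{t-1})$. If $\tau\le t$ on $h$, then $\bar y_t$ is constant and $h$ contributes nothing to the last term of \eqref{eq:recursion}. Otherwise let $q$ be the regime at time $t$ on $h$. Condition on $h$ and on values of all $D_{q'}$ with $q'\ne q$, and write $I'$ for mutual information under this conditional law. Abbreviate $M=M_q$ and $\xi_i=\xi^q_i$, and set $\xi_{M+1}=w_t$.

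Given also $\Theta$, the pair $y_t$ is fixed, because $\pi_\Theta$ sees only $h$. The variables $\xi_1,\ldots,\xi_{M+1}$ occupy positions of urn $q$ that the conditioning has not exposed, so they are exchangeable. Averaging over $\Theta$ shows that the joint law of $(y_t,\xi_1,\ldots,\xi_{M+1})$ is invariant under permutations of the $\xi_i$. The average over $j_q$ therefore telescopes:
\begin{align*}
  &\frac1{M+1}\sum_{j=0}^{M}I'(w_t;y_t\mid\xi_1,\ldots,\xi_j)\\
  &\quad=\frac1{M+1}\sum_{j=0}^{M}I'(\xi_{j+1};y_t\mid\xi_1,\ldots,\xi_j)\\
  &\quad=\frac{I'(\xi_1,\ldots,\xi_{M+1};y_t)}{M+1}\le\frac{s}{M+1}.
\end{align*}
The last step uses only that $y_t$ takes at most $e^s$ values. Averaging over the conditioning and summing \eqref{eq:recursion}, we obtain, for every $t\le T$,
\begin{equation}
  \Delta_t\le\Ee\sum_{i<\min\{\tau,T\}}\frac{s}{M_{q_i}+1}
  \le\Ee\min\{A,1\}=:\Delta .
  \label{eq:Delta}
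\end{equation}

\emph{Step 5: from relative entropy to loss.}
Let $\phi$ be a $[0,1]$-valued function of $\bar y_t$. The variational inequality for relative entropy and the convexity of the exponential give
\[
  -\gamma\Ee_{\Pp^\star}\phi\le\Delta+\ln\Ee_{\Qq}e^{-\gamma\phi}
  \le\Delta-(1-e^{-\gamma})\Ee_{\Qq}\phi .
\]
Since $1-e^{-\gamma}\ge\gamma/(1+\gamma)$,
\begin{equation}
  \Ee_{\Qq}\phi\le(1+\gamma)\Ee_{\Pp^\star}\phi+(1+1/\gamma)\Delta .
  \label{eq:change}
\end{equation}
Set $g_t(\ast)=\bar g_t$. For each $t$ with $\bar g_t>0$, apply \eqref{eq:change} to $g_t(\bar y_t)/\bar g_t$, multiply by $\bar g_t$, and sum over $t$. On every path,
\[
  \sum_tg_t(y_t)\le\sum_tg_t(\bar y_t)\le\sum_tg_t(y_t)+\one\{A>1\}.
\]
Using the first inequality under $\Qq$ and the second under $\Pp^\star$ shows that the rule has expected loss at most $\Ee b(\Theta)$.
\end{proof}

\begin{remark}[Why the horizon cancels]
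Past inputs are left out of the conditioning in \eqref{eq:imitate}. The rule therefore has to account only for the information in the current pair, at most $s$ nats, and not for the information in a whole trajectory or feedback map. Step~4 divides this amount by the full length of the record, at every stage. For i.i.d.\ disturbances, $T$ stages each cost less than $s/(NT)$.
\end{remark}

\subsection{From trajectories to records}

\begin{corollary}[I.i.d.\ disturbances]\label{cor:iid}
Let Assumptions~\ref{ass:track} and~\ref{ass:regime} hold with $k=1$, and let $\gamma>0$ and $\delta\in(0,1]$. There is a rule that maps $N$ trajectories to a causal controller of \eqref{eq:plant} satisfying \eqref{eq:intro} for every disturbance law. In particular, if $\gamma<1$ and $N\ge6s/(\eps\gamma^2)$, some rule attains $\Ee R\le\eps$ for every law with $R^\delta_\star\le(1-\gamma)\eps$.
\end{corollary}

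\begin{proof}
If $N<s$, then \eqref{eq:intro} is trivial. Otherwise pool the data into one record of length $NT$, so that $A<s/N\le1$. Apply Theorem~\ref{thm:oracle} to the loss $\nR$, and use both parts of Proposition~\ref{prop:transfer}. For the last claim, use \eqref{eq:intro} with $\gamma/2$ in place of $\gamma$. Its right side is then at most $(1-\gamma/2)\eps+3s/(\gamma N)$.
\end{proof}

With several regimes, the number of visits to a regime is random and may be very uneven across trajectories. We set the record lengths from medians of visit counts. Quantiles of visit counts serve a similar purpose in \cite{LiWangYang2021}.

\begin{lemma}[One training run]\label{lem:run}
Consider a finite model under Assumption~\ref{ass:regime}. For $\eps,\gamma_0\in(0,1]$, put
\begin{equation}
  B=\lceil8\ln(12k)\rceil,\qquad
  N_0=\Big\lceil\frac{16k(s+1)}{\eps\gamma_0^2}\Big\rceil .
  \label{eq:BN}
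\end{equation}
There is a rule that uses $2BN_0$ trajectories and, whenever $L^\star\le\eps$, returns a controller with $L\le L^\star+8\gamma_0\eps$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Split the data into $2B$ batches of $N_0$ trajectories. Count the visits to regime $q$ at times $0,\ldots,T-1$ in each of the first $B$ batches, and let the integer $M_q$ be a median of these counts. From the other batches, take the first $M_q$ disturbances that occur in regime $q$ as record $q$. Pad the record with a fixed symbol if there are too few. Apply the rule of Theorem~\ref{thm:oracle} with $\gamma=\gamma_0$.

Let $V_q$ be the count in an independent batch. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart1990}, an empirical distribution function based on $B$ samples has uniform error above $1/4$ with probability at most $2e^{-B/8}$. Except with probability $2ke^{-B/8}\le1/6$, the first $B$ batches thus produce lengths satisfying
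\begin{equation}
  \Pp\{V_q\le M_q\}\ge\tfrac14,\quad
  \Pp\{V_q\ge M_q\}\ge\tfrac14\quad\text{for all }q.
  \label{eq:median}
\end{equation}
Fix such lengths for the rest of the proof.

The last $B$ batches can be generated from $k$ independent infinite lists, list $q$ being i.i.d.\ with law $P_q$, by reading the next entry of list $q$ at each visit to regime $q$. The first $M_q$ entries of the lists are records as required by Theorem~\ref{thm:oracle}. They equal the records actually used unless padding occurs. By \eqref{eq:median}, padding has probability at most $k(3/4)^B\le1/12$.

Let $\nu_q$ be the number of visits to regime $q$ in a fresh trajectory, independent of $V_q$. On the event $V_q\le M_q$,
\[
  \min\Big\{1,\frac{s\nu_q}{M_q+1}\Big\}
  \le\min\Big\{1,\frac{s\nu_q}{V_q+1}\Big\}
  \le\frac{(s+1)\nu_q}{V_q+\nu_q+1}.
\]
The sum $V_q+\nu_q$ consists of $N_0+1$ i.i.d.\ counts, so by symmetry the last expression has mean at most $(s+1)/N_0$. The first expression is independent of $V_q$. Using \eqref{eq:median} and summing over $q$ gives
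\[
  \Pp\{A>1\}\le\Ee\min\{A,1\}\le\frac{4k(s+1)}{N_0}\le\frac{\eps\gamma_0^2}{4}.
\]
For the unpadded lists, \eqref{eq:oracle} now yields
\[
  \Ee L-L^\star\le\gamma_0\eps+\Big(2+\gamma_0+\frac1{\gamma_0}\Big)\frac{\eps\gamma_0^2}{4}\le2\gamma_0\eps .
\]
Since $L\ge L^\star$ for every value of the records, Markov's inequality bounds the probability of $L>L^\star+8\gamma_0\eps$ by $1/4$. The three exceptional probabilities add up to $1/2$.
\end{proof}

\section{Certified Near-Optimal Control}\label{sec:design}

\subsection{Design procedure}
We learn controllers for several weightings of risk and cost, and then select a mixture on held-out trajectories. Fix $\eps,\gamma,\beta\in(0,1)$ and $\delta\in(0,1]$. Put
\begin{gather*}
  G=\lceil8/\gamma\rceil,\qquad
  S=\lceil\log_2(2(G+1)/\beta)\rceil,\\
  \beta'=\frac{\beta}{8(G+1)S},\qquad
  N_{\rm c}=\Big\lceil\frac{100\ln(1/\beta')}{\eps\gamma^2}\Big\rceil .
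\end{gather*}
\begin{enumerate}
\item Form $S$ disjoint training sets of $2BN_0$ trajectories, using \eqref{eq:BN} with $\gamma_0=\gamma/32$.
\item On each training set, and for each $\lambda\in\{0,1/G,\ldots,1\}$, apply Lemma~\ref{lem:run} to the model of Section~\ref{sec:nominal} with the loss
\[
  L_\lambda=\lambda\nR+(1-\lambda)\eps\nJ .
\]
This produces $(G+1)S$ candidates.
\item Simulate every candidate $i$ on $N_{\rm c}$ further trajectories, with a fresh seed each time. Let $r_i$ be its number of nominal failures and $\bar J_i$ its average nominal cost. Compute
\begin{equation}
  \bar R_i=\max\{p:\Pp\{{\rm Bin}(N_{\rm c},p)\le r_i\}\ge\beta'\}.
  \label{eq:CP}
\end{equation}
\item Over probability vectors $\theta$, solve
\begin{equation}
  \min_\theta\ \sum_i\theta_i\bar J_i
  \quad\text{s.t.}\quad\sum_i\theta_i\bar R_i\le\eps .
  \label{eq:LP}
\end{equation}
If this is infeasible, return no controller. Otherwise the controller $\hat\pi$ draws candidate $i$ with probability $\theta_i$ at time zero and applies it as in Proposition~\ref{prop:transfer}(i).
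\end{enumerate}
The number \eqref{eq:CP} is the Clopper--Pearson limit. It inverts the same binomial tail as the tube certificate in \cite{Calafiore2026}.

\subsection{Joint safety and near-optimality}

\begin{theorem}[Horizon-free certified design]\label{thm:main}
Let Assumption~\ref{ass:track} hold. The procedure uses
\begin{equation}
  N\le C\,\frac{k\,(n+m)\ln(6\Gamma/\delta)}{\eps\gamma^2}\,
  \ln(2k)\,\ln\frac{2}{\gamma\beta}
  \label{eq:N}
\end{equation}
trajectories, where $C$ is an absolute constant.

\emph{(i)} For every law of $\mathbf w$, the probability that it returns a controller with $R(\hat\pi)>\eps$ is at most $\beta$.

\emph{(ii)} Suppose also that Assumption~\ref{ass:regime} holds and that some causal controller has $R^\delta\le(1-\gamma)\eps$. Then, with probability at least $1-\beta$, a controller is returned, $R(\hat\pi)\le\eps$, and
\begin{equation}
  J(\hat\pi)\le\inf_{\pi:\,R^\delta(\pi)\le(1-\gamma)\eps}J^\delta(\pi)+\gamma+L_\ell\delta .
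  \label{eq:optimal}
\end{equation}
The infimum is over all causal controllers, including those designed with knowledge of $P_1,\ldots,P_k$.
\end{theorem}

\begin{proof}
The number of trajectories is $2SBN_0+N_{\rm c}$, which satisfies \eqref{eq:N} because $s\ge1$.

(i) Condition on the training sets, and let $\nR_i$ and $\nJ_i$ be the nominal risk and cost of candidate $i$. Then $r_i$ is binomial with parameter $\nR_i$, whatever the dependence within a trajectory. Hence $\nR_i\le\bar R_i$ except with probability $\beta'$. A union bound, the constraint in \eqref{eq:LP}, and Proposition~\ref{prop:transfer}(i) prove the claim.

(ii) Take any $\pi$ in the infimum. Proposition~\ref{prop:transfer}(ii) gives a nominal controller $\pi^\circ$ with
\[
  \nR^\circ\le(1-\gamma)\eps,\qquad
  \nJ^\circ\le J^\delta(\pi)+L_\ell\delta/2 .
\]
As $\nJ^\circ\le1$, every loss $L_\lambda$ has minimum at most $\eps$. The $S$ training sets are independent. By Lemma~\ref{lem:run}, except with probability $(G+1)2^{-S}\le\beta/2$, each grid value $\lambda$ therefore has a candidate whose loss is within $\gamma\eps/4$ of the minimum. This event does not depend on $\pi$.

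For $\mu\in[0,1]$, choose a grid value $\lambda\in[\mu,\mu+1/G]$. We have $L_\mu-L_\lambda=(\lambda-\mu)(\eps\nJ-\nR)$. Thus $L_\mu\le L_\lambda+\eps/G$ for every controller, while $L_\lambda(\pi^\circ)\le L_\mu(\pi^\circ)+\eps/G$. It follows that for every $\mu$ some candidate has
\[
  L_\mu\le L_\mu(\pi^\circ)+\gamma\eps/4+2\eps/G\le L_\mu(\pi^\circ)+\gamma\eps/2 .
\]
The minimax theorem then provides a probability vector $\theta^\circ$ that satisfies this bound for $\mu=1$ and $\mu=0$ together:
\begin{equation}
  \sum_i\theta_i^\circ\nR_i\le(1-\gamma/2)\eps,\quad
  \sum_i\theta_i^\circ\nJ_i\le\nJ^\circ+\gamma/2 .
  \label{eq:mixture}
\end{equation}

It remains to control the selection step. Let $\zeta=\ln(1/\beta')/N_{\rm c}\le\eps\gamma^2/100$. By part (i) and the inequalities of Bernstein and Hoeffding, except with probability $4(G+1)S\beta'=\beta/2$, all candidates satisfy
\begin{gather*}
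  \nR_i\le\bar R_i,\qquad
  |\bar J_i-\nJ_i|\le\sqrt{\zeta/2}\le\gamma/4,\\
  r_i/N_{\rm c}\le\nR_i+(2\zeta\nR_i)^{1/2}+\tfrac23\zeta
  \le\big(\nR_i^{1/2}+\zeta^{1/2}\big)^2 .
\end{gather*}
The Chernoff lower-tail bound, applied in \eqref{eq:CP}, gives $\bar R_i\le r_i/N_{\rm c}+(2\zeta\bar R_i)^{1/2}$. Consequently,
\[
  \bar R_i^{1/2}\le\nR_i^{1/2}+(1+\sqrt2)\zeta^{1/2}
  \le\nR_i^{1/2}+\gamma\sqrt\eps/4 .
\]
Minkowski's inequality and \eqref{eq:mixture} now give
\[
  \Big(\sum_i\theta^\circ_i\bar R_i\Big)^{1/2}
  \le\sqrt{(1-\gamma/2)\eps}+\gamma\sqrt\eps/4\le\sqrt\eps .
\]
So $\theta^\circ$ is feasible in \eqref{eq:LP}. The selected mixture has nominal risk at most $\eps$ and nominal cost at most $\nJ^\circ+\gamma/2+2(\gamma/4)$. Apply Proposition~\ref{prop:transfer}(i) and take the infimum over $\pi$.
\end{proof}

\begin{remark}[Role of the ancillary law]
The choice of $\kappa$ does not restrict the benchmark in \eqref{eq:optimal}. A poor ancillary law only increases $\Gamma$, and $\Gamma/\delta$ enters \eqref{eq:N} through a logarithm. The number and shape of the constraints do not enter at all.
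\end{remark}

\section{Lower Bounds}\label{sec:lower}

\subsection{The trajectory count is necessary}
The next proof adapts the standard lower bound for classification \cite{DevroyeLugosi1995} to a joint risk over $T$ stages. It allows the controller to keep learning during operation.

\begin{theorem}[Necessary number of trajectories]\label{thm:lower}
Let $0<\eps\le1/16$ and $0<\gamma\le1/64$. Let $T$ be a multiple of $k$, and let the regimes follow a cycle of length $k$. Consider either of the following cases:
\begin{enumerate}
\item[(i)] $n=m$, $\delta=1/4$, and box constraints, with $d:=m$;
\item[(ii)] $n=2m$, $\delta=2^{-b-1}$ for an integer $b\ge3$, and constraints that are finite unions of boxes, with $d:=mb$.
\end{enumerate}
In each case there is a constrained linear plant with $\Gamma=3$, and hence $s\le9d$, for which the following holds. If
\[
  N\le2^{-15}\,\frac{kd}{\eps\gamma^2},
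\]
then for every rule that maps $N$ trajectories to a causal controller $\hat\pi$, there are laws $P_1,\ldots,P_k$ with $R_\star^\delta\le(1-\gamma)\eps$ and
\[
  \Ee R(\hat\pi)>\eps,\qquad\Pp\{R(\hat\pi)>\eps\}\ge1/32 .
\]
\end{theorem}

\begin{proof}
Take $\cC_t=\cX\times[-1,1]^m$. We construct disturbance values $\omega_0$ and $\omega_{i,\pm1}$, $i=1,\ldots,d$, with two properties.
\begin{itemize}
\item Each $u\in[-1,1]^m$ has a label $\sigma(u)\in\{\pm1\}^d$ such that the next state leaves $\cX$ if $w=\omega_{i,-\sigma_i(u)}$ for some $i$.
\item For each $\vartheta\in\{\pm1\}^d$, some input keeps itself and the next state feasible with margin $\delta$ for $\omega_0$ and for all $\omega_{i,\vartheta_i}$.
\end{itemize}

In case (i), use $x_{t+1}=u_t+w_t$, $\bar x=0$, and $\cX=[-3/4,3/4]^d$. Let $\omega_0=0$, and let $\omega_{i,\pm1}$ be the signed coordinate vectors. The numbers $u_i+1$ and $u_i-1$ cannot both lie in $[-3/4,3/4]$, which gives the first property. The input $-\vartheta/2$ gives the second.

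In case (ii), use $x_{t+1}=(u_t,w_t)$. Partition $[-1,1]^m$ into $2^d$ cells of side $2^{1-b}$ and label them by $\{\pm1\}^d$. Choose the centers of $2d+1$ distinct cells as the disturbance values. Obtain $\cX$ from $[-1,1]^{2m}$ by removing, for every $\sigma$ and $i$, the product of the cell labeled $\sigma$ and the cell of $\omega_{i,-\sigma_i}$. Start at $\bar x=(\omega_0,\omega_0)$. The cell labels give the first property, and the cell centers give the second. In both cases $\kappa(x,z,v)=v$ yields $\Gamma=3$.

Set $a=32\gamma\le1/2$. Define $h$ by $(1-h)^T=1-(1-\gamma)\eps$, and put $p=2h/(1-a)$. Since $(1-\gamma)\eps\le Th\le2\eps$, we have
\[
  \eps\le Tp\le8\eps\le1/2 .
\]
Draw $\vartheta^1,\ldots,\vartheta^k$ independently and uniformly from $\{\pm1\}^d$. Let $P_q$ give mass $1-p$ to $\omega_0$ and mass $p(1\pm a)/(2d)$ to $\omega_{i,\pm\vartheta^q_i}$. By the second property, a controller that knows these signs fails with probability at most $h$ per step. Thus $R^\delta_\star\le(1-\gamma)\eps$.

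Say that $\hat\pi$ is \emph{hit} at time $t$ if $w_t=\omega_{i,-\sigma_i(u_t)}$ for some $i$. Inputs outside the cube already violate the constraints and may be labeled arbitrarily. Every hit implies a violation. Given the past, a hit has probability $h+pa\,e_t$, where $e_t$ is the fraction of coordinates in which $\sigma(u_t)$ and $\vartheta^{q_t}$ differ.

Given the signs and the data, write the probability of at least one hit as $(1-\gamma)\eps+X$. Telescoping the survival probabilities gives
\[
  X=pa\sum_{t<T}(1-h)^{T-1-t}\,
  \Ee\big[e_t\one\{\text{no hit before }t\}\big],
\]
with the expectation conditional on the signs and the data. In particular $0\le X\le Tpa$.

There is no hit before $t$ if $w_0=\cdots=w_{t-1}=\omega_0$. This event has probability $(1-p)^t$, independently of the signs and the data, and on it $\sigma(u_t)$ depends only on the data and the seed. Flipping one sign $\vartheta^q_i$ changes the law of $NT/k$ independent observations. For each of them, the Hellinger affinity between the two laws is
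\[
  1-\frac pd\big(1-\sqrt{1-a^2}\big)\ge1-\frac{pa^2}{d}.
\]
The average error of a test between two laws is at least a quarter of their squared affinity. Each sign is therefore estimated wrongly with probability at least
\[
  \frac14\Big(1-\frac{2NTpa^2}{kd}\Big)\ge\frac18 .
\]
Since $h\le p$ and $(1-p)^T\ge1/2$, the mean of $X$ is at least $Tpa/16$. Fix signs for which this bound holds. As $X\le Tpa$, we have $X>Tpa/32$ with probability at least $1/32$. Both claims follow from $Tpa/32\ge\gamma\eps$.
\end{proof}

On these plants, Corollary~\ref{cor:iid} is thus sharp up to a constant. For $\beta<1/32$, the count \eqref{eq:N} is sharp up to its last two logarithms. Case (ii) shows that the factor $\ln(1/\delta)$ is needed for nonconvex constraints.

\subsection{Comparison with empirical dynamic programming}
For i.i.d.\ disturbances, the obvious alternative is to compute an optimal feedback for an empirical law and apply it unchanged. The \emph{pooled} version uses all $NT$ observations at every stage. The \emph{stagewise} version uses at stage $t$ the $N$ observations made at that stage. Neither attains the bound of Theorem~\ref{thm:oracle}.

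\begin{proposition}[Failure of empirical laws]\label{prop:plugin}
Let $T\ge8$ be even. For each of the two versions there are a finite model with $s\le\ln(2T^4+4)$, a loss \eqref{eq:loss}, and an i.i.d.\ law such that $\Ee L\ge L^\star+1/6$ whenever $1\le N\le T/4-1$.
\end{proposition}

\begin{proof}
\emph{Pooled version.} Let $w_t$ be uniform on $\{1,\ldots,T^4\}$. The state is a token in $\{0,\ldots,T^4\}$, initially $0$, or an absorbing target. The input \emph{draw} costs $1/(2T)$ and replaces the token by $w_t$. The input \emph{keep} is free; it moves to the target if $w_t$ equals the token, and otherwise leaves the state unchanged. Ending outside the target costs $1/2$. Never drawing shows that $L^\star\le1/2$.

The data and the operating trajectory contain at most $T^2/4$ disturbances, so all are distinct with probability at least $31/32$. Work on this event and put $M=NT$. Under the empirical law, a token that occurs in the data should be kept, and its loss with $j$ steps left is $\frac12(1-1/M)^j$. Any other token has loss $1/2$ if it is kept forever. Replacing it with $i$ steps left gives
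\[
  \frac1{2T}+\frac12\Big(1-\frac1M\Big)^{i-1}.
\]
This is strictly decreasing in $i$. For $i-1\ge T/2$ it is at most $\frac1{2T}+\frac12-\frac1{8N}<\frac12$. During the first $T/2$ steps, the empirical feedback therefore replaces any token absent from the data at once. Every token it actually receives is absent, and the target is never reached. Hence $\Ee L\ge\frac{31}{32}\cdot\frac34>\frac12+\frac16$.

\emph{Stagewise version.} Let $w_t$ be Bernoulli with mean $2/T$. The input \emph{guard} costs $1/(8T)$ and is safe. The other input is free, but causes an absorbing failure if $w_t=1$. Failure costs $1/2$ at time $T$, so $L^\star\le1/8$. At a stage whose data contain no $1$, the empirical feedback does not guard. The events that stage $t$ has such data and that $w_t=1$ are independent over $t$, and each has probability at least $(1-2N/T)(2/T)\ge1/T$. Thus $\Ee L\ge\frac12(1-e^{-1})>\frac18+\frac16$.
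\end{proof}

On the same models, Theorem~\ref{thm:oracle} reaches any fixed accuracy with $O(\ln T)$ trajectories. The logarithm arises only because the first model has about $T^4$ states.

\section{Discussion}\label{sec:discussion}
The assumptions have separate roles. Independence across trajectories supports the certificate. The regime model supports near-optimality, and Theorem~\ref{thm:lower} with $k=T$ shows that some such structure is needed: even independent disturbances force a factor $T$ when their law may change at every stage. Incremental stabilizability is used only to pass to a finite model, and Theorem~\ref{thm:oracle} needs no stability or mixing.

The main open problem is computational. The matrix game in Theorem~\ref{thm:oracle} can be solved by linear programming, but it is far larger than the dynamic program for a known law, and we report no numerical study. We do not know whether the same trajectory count is attainable in time polynomial in $e^s$ and $T$, or by a feedback that uses only the current state, regime, and time. We also do not know whether convex constraints and linear dynamics allow the factor $\ln(1/\delta)$ to be removed.

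\section{Conclusion}\label{sec:conclusion}
Counting whole trajectories removes the horizon from the cost of certifying a tube. For known incrementally stabilizable plants with bounded constraints and finitely many observed disturbance regimes, it also removes the horizon from the cost of learning nearly optimal feedback. Up to logarithms, the worst-case number of trajectories is the number of regimes times the information in one state-input pair, divided by $\eps\gamma^2$. Empirical dynamic programming can miss this bound by a factor almost proportional to the horizon.

\end{document}
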